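# A short route to gradient bounds for recurrent networks with self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention helps recurrent networks carry gradients over long sequences. Kerg et al. (2020) quantified this with two lower bounds on gradient norms: $\Omega(1/T)$ for uniform attention over $T$ steps, and $\Omega(1/\kappa^d)$ for $\kappa$-sparse attention of dependency depth $d$. Their argument for the first is a long enumeration of gradient paths. We replace it by a one-page proof, which rests on the fact that a certain ratio never leaves a disc. The proof gives the exact order of the gradient, and shows that the uniform bound, as stated in their appendix, needs a correction. For a normal connectivity matrix with spectral radius below one, the bound holds if and only if some eigenvalue satisfies $|\lambda-\frac12|\le\frac12$. The best power of $T$ valid for all such matrices is $T^{-3/2}$. The sparse bound holds as stated, and we prove it in a few lines without assuming normality.

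## 1 Introduction

To learn from a sequence, a network must be able to trace an error back to an event that occurred long before. In a contracting recurrent neural network (RNN), this signal fades exponentially with the delay [2, 6]. Attention [1] adds direct connections to past states, and it is natural to ask how much of the signal they restore.

Kerg, Kanuparthi, Goyal, Goyette, Bengio and Lajoie [5] answered with two theorems. The first, which takes up most of their mathematical appendix, says that under uniform attention the gradient is $\Omega(1/T)$. Their main text leaves the conditions on the connectivity matrix $V$ unspecified. Their appendix requires $V$ to be normal, with all eigenvalues of modulus less than one. The second theorem gives the bound $\Omega(1/\kappa^d)$ for sparse attention, when $V$ is normal and has a positive eigenvalue.

Here we give *short, self-contained proofs that do not enumerate gradient paths*. One point should be made at the outset: **the appendix version of the first theorem is false.** For $V=-\frac12 I$, the gradient has order $T^{-4/3}$. We therefore keep its hypotheses and *determine the exact order of the gradient*. This proves the $\Omega(1/T)$ bound for every matrix in that class for which it is true, and supplies the sharp replacement for all the others. The second theorem is proved with weaker hypotheses than the original.

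Section 2 reviews earlier work and the ideas we borrow. Section 3 sets up the model and states the results, and Section 4 compares them with the original argument. Complete proofs are in Appendix A.

## 2 Background

Studying the gradients of an RNN one eigendirection at a time is standard; see Pascanu et al. [6]. With attention, Kerg et al. [5] first expand the gradient as a sum over paths. They then estimate three successive families of nested harmonic sums, using integer partitions and binomial inequalities, and finally sum the estimates. We know of no other proof of their uniform bound, and of no earlier correction. The closest later work we know is that of Horbatko [4], who proves power-law memory tails for attention placed in a feedback loop. That model has a real scalar gain and no separate recurrent connection.

Our tools come from the theory of difference equations. Studying a second-order recurrence through a ratio goes back to Poincaré; see Gautschi [3]. Confining a sequence of Möbius images to a fixed region is the method of value regions for continued fractions, as in Scott and Wall [7]. General asymptotic theory, such as that of Wong and Li [8], would provide one power-like and one exponentially small solution of our recurrence. It would not tell us whether the gradient has a nonzero component along the first, which is what a lower bound requires. Our invariant disc settles this and also yields the asymptotics, so the proofs use no result from these works.

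## 3 Theoretical analysis of gradient propagation

We work in the setting in which both theorems are treated in [5, Appendices A.3 and A.4]. The states lie in $\mathbb R^n$ and satisfy

$$
h_{u+1}=Vs_u+Ux_{u+1}+b,\qquad s_u=h_u+c_u,\qquad c_u=\sum_{i=1}^u\alpha_{i,u}h_i ,
$$

where the attention weights $\alpha_{i,u}$ are nonnegative and sum to one over $i$.

As in [5], the weights are held fixed when differentiating. The term this omits from $dc_u$ is $\sum_i(h_i-c_u)\,d\alpha_{i,u}$, which [5] discards by taking $h_i\approx c_u$. The alignment function that produces the weights then plays no further role. If that function is constant, attention is uniform and the omitted term is exactly zero, so our counterexample does not depend on this convention.

### 3.1 Preliminaries

Fix a time $t\ge1$. The object of both theorems is the Jacobian

$$G_T=\frac{ds_T}{dh_t}$$

as $T\to\infty$, measured in the Frobenius norm. For $u\ge t$, define polynomials $\eta_u,\gamma_u,\sigma_u$ in a variable $\lambda$ by

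$$
\eta_t=1,\qquad \gamma_u=\sum_{i=t}^u\alpha_{i,u}\eta_i,\qquad \sigma_u=\eta_u+\gamma_u,\qquad \eta_{u+1}=\lambda\sigma_u. \tag{1}
$$

They describe how $h_u$, $c_u$ and $s_u$ respond to a change in $h_t$.

**Proposition 1.** *We have $G_T=\sigma_T(V)$. Hence $\|G_T\|\ge|\sigma_T(\lambda)|$ for every eigenvalue $\lambda$ of $V$. If $V$ is normal, with eigenvalues $\lambda_1,\dots,\lambda_n$, then $\|G_T\|^2=\sum_i|\sigma_T(\lambda_i)|^2$.* (Proof in Appendix A.2.)

The appendix of [5] states its theorems for $G_T$, while the main text phrases them for the loss gradient $\nabla_{h_t}L=G_T^\top\nabla_{s_T}L$. If $Vv=\lambda v$ and $\|v\|=1$, then $v^\top G_T^\top=\sigma_T(\lambda)v^\top$, so

$$\|\nabla_{h_t}L\|\ge|\sigma_T(\lambda)|\,\big|v^\top\nabla_{s_T}L\big| .$$

Each lower bound below comes from a single eigenvalue. It therefore holds for $\nabla_{h_t}L$ whenever the last factor stays away from zero. Some condition of this kind is implicit in [5], since a constant loss has zero gradient.

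### 3.2 Uniform relevance case

Suppose that $\alpha_{i,u}=1/u$ for all $i\le u$, and write

$$\mu(\lambda)=\frac{\lambda}{1-\lambda}.$$

**Theorem 1.** *Under uniform attention, the following hold.*

*(a) If $V$ has a real eigenvalue $\lambda\ge0$, then $\|G_T\|\ge 1/T$ for all $T\ge t$.*

*(b) If $V$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|<1$, then $\|G_T\|=\Omega\big(T^{\operatorname{Re}\mu(\lambda)-1}\big)$.*

*(c) If $V$ is normal and all its eigenvalues have modulus less than one, then*

$$\|G_T\|=\Theta\big(T^{m-1}\big),\qquad\text{where } m=\max_i\operatorname{Re}\mu(\lambda_i)>-\tfrac12 .$$

*In this case, $\|G_T\|=\Omega(1/T)$ if and only if $|\lambda_i-\frac12|\le\frac12$ for some $i$.* (Proof in Appendix A.3.)

Part (c) has exactly the hypotheses of [5, Appendix, Theorem 1]. It gives $\|G_T\|=\Omega(T^{-3/2})$ for all such matrices. Taking $V=\lambda I$ with $\lambda$ close to $-1$ shows that no better exponent holds for the whole class.

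**Intuition:** When $\lambda\ge0$, nothing cancels, and the direct connection from $h_t$ to $s_T$ already contributes $1/T$. For general $\lambda$, the recurrence $\eta_{u+1}=\lambda(\eta_u+\gamma_u)$ pulls $\eta_u$ toward $\mu\gamma_u$. The running sum $u\gamma_u$ is then multiplied by about $1+\mu/u$ at each step, which suggests that it behaves like a multiple of $u^\mu$. The main job of the proof is to show that cancellation never makes this multiple zero.

### 3.3 Sparse relevance case with bounded dependency depth

**Notation:** We use two notions from [5], in the form in which they enter its Appendix A.4.

- Attention is *$\kappa$-sparse and uniform* if, at each time, at most $\kappa$ weights are nonzero and these are equal. Every nonzero weight is then at least $1/\kappa$.
- A *dependency chain of depth $k$* is a sequence $t-1=u_0<u_1<\dots<u_{k+1}=T$ such that, for each $0\le j\le k$, either $u_{j+1}=u_j+1$ or $\alpha_{u_j+1,\,u_{j+1}}>0$. The *dependency depth* is at most $d$ if a chain of depth at most $d$ exists for every large $T$.

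**Theorem 2.** *Suppose that attention is $\kappa$-sparse and uniform, with dependency depth at most $d$, and that $V$ has a real eigenvalue $\lambda>0$. Then, for all large $T$,*

$$\|G_T\|\ge\frac{\min(1,\lambda)^d}{\kappa^{d+1}} .$$

*In particular, $\|G_T\|=\Omega(1/\kappa^d)$ as $T\to\infty$.* (Proof in Appendix A.4.)

As in [5], $\kappa$ and $d$ are constants in this limit. The factor $\min(1,\lambda)^d/\kappa$ is the same one that the original proof absorbs into $\Omega$.

**Intuition:** With a positive eigenvalue, one chain is enough for a lower bound. This idea is due to [5]. Applying it directly to (1) removes the need for the path expansion and for normality.

## 4 Analysis of the original argument

Theorem 1 disagrees with [5, Appendix, Proposition 4], which asserts that $\sigma_T(\lambda)\sim c\,T^{-1}+c'\,T^{\lambda-1}$ with $c,c'>0$. Two examples allow the reader to decide between them by hand.

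- For $\lambda=\frac12$ and $t=1$, (1) gives $\eta_u=\gamma_u=1$ and $\sigma_u=2$ for all $u$. This matches our exponent $\mu-1=0$, and rules out order $T^{-1/2}$.
- For $\lambda=-\frac12$, a short induction gives $\sum_T|\sigma_T|\le6$ (Remark 1 in Appendix A.3). This rules out $\Omega(1/T)$.

The term $c/T$ enters in the proof of [5, Appendix, Lemma 12], where $\sum_{q\le s}(\ln T)^q/q!$ is replaced by $T$ although $s$ is fixed. The exponent $\lambda-1$ enters in the proof of their Proposition 4, where a factor that depends on $q$ is taken outside a sum over $q$.

The original route passes through ten lemmas and three propositions. Ours needs the chain rule, a damping estimate (Lemma 1) and an invariant disc (Lemma 2). Theorem 1(a) and Theorem 2 need neither lemma.

## 5 Conclusion & Discussion

The qualitative message of [5] survives under its original hypotheses: with uniform attention, gradients vanish at worst polynomially. The exponent contributed by an eigenvalue $\lambda$ is $\operatorname{Re}\frac{\lambda}{1-\lambda}-1$, so it depends on the phase of $\lambda$ as well as its modulus.

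Like the proofs in [5], ours concern a linear recurrence, attention weights held fixed under differentiation, and a fixed starting time. We make no claim beyond that setting.

## Broader Impact

This work is theoretical. The eigenvalue condition may help in initializing recurrent networks whose attention is close to uniform early in training, though we have not tested this.

---

## A Proofs for the analysis of gradient propagation

### A.1 Notational convention

Asymptotic notation refers to $u\to\infty$ or $T\to\infty$. Implied constants may depend on the fixed data, such as $t$ and $\lambda$. For complex $\beta$, we write $u^\beta=e^{\beta\ln u}$, so that $|u^\beta|=u^{\operatorname{Re}\beta}$.

### A.2 Preliminary results

*Proof of Proposition 1.* States before time $t$ do not depend on $h_t$. By the chain rule, the derivatives of $h_u,c_u,s_u$ with respect to $h_t$ therefore satisfy (1), with $I$ in place of $1$ and $V$ in place of $\lambda$. Hence $G_T=\sigma_T(V)$. Applying this matrix to a unit eigenvector gives the inequality. If $V$ is normal, diagonalizing it in an orthonormal basis gives the equality. ∎

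**Lemma 1 (damping).** *Let $\lambda,B,\beta\in\mathbb C$ with $|\lambda|<1$, and put $p=\operatorname{Re}\beta-1$. If*

$$z_{u+1}=\lambda z_u+Bu^\beta+O(u^p),$$

*then $z_u=\dfrac{B}{1-\lambda}\,u^\beta+O(u^p)$.*

*Proof.* Since $(u+1)^\beta=u^\beta+O(u^p)$, subtracting $Bu^\beta/(1-\lambda)$ from $z_u$ reduces the claim to the case $B=0$. Choose $q$ with $|\lambda|<q<1$. The numbers $a_u=|z_u|/u^p$ satisfy $a_{u+1}\le qa_u+M$ for some constant $M$ and all large $u$, so they are bounded. ∎

### A.3 Uniform attention case

#### A.3.1 Overview

Fix $\lambda\in\mathbb C$ with $|\lambda|<1$, and let $\mu=\mu(\lambda)$. Uniform attention means that $u\gamma_u=\eta_t+\dots+\eta_u$. Put

$$w_u=1+\lambda\sum_{i=t}^{u-1}\gamma_i .$$

Summing $\eta_{i+1}=\lambda\eta_i+\lambda\gamma_i$ over $t\le i\le u$, and adding $\eta_t=1$, gives the second of the two relations

$$w_{u+1}=w_u+\lambda\gamma_u,\qquad (u+1)\gamma_{u+1}=\lambda u\gamma_u+w_{u+1}. \tag{2}$$

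The initial values are $w_t=1$ and $\gamma_t=1/t$. In terms of the ratio $r_u=\gamma_u/w_u$, and as long as no denominator vanishes, (2) reads

$$w_{u+1}=(1+\lambda r_u)\,w_u,\qquad r_{u+1}=\frac{u}{u+1}\,g(r_u)+\frac1{u+1},\qquad g(r)=\frac{\lambda r}{1+\lambda r}. \tag{3}$$

Thus $r_{u+1}$ is a convex combination of $g(r_u)$ and $1$. We first find a disc that contains $1$ and is preserved by $g$. Lemma 1 then gives the asymptotics.

#### A.3.2 Bounding $r$

Let

$$\ell(r)=1-\lambda+\lambda r,\qquad D=\{r\in\mathbb C:\ |r|\le|\ell(r)|\}.$$

After squaring, the defining inequality bounds $(1-|\lambda|^2)|r|^2$ by a real affine function of $r$. So $D$ is a closed disc, and it contains $0$ and $1$.

**Lemma 2 (invariant disc).** *The map $g$ is defined on $D$ and sends $D$ into itself. For every $u\ge t$, we have $w_u\ne0$ and $r_u\in D$.*

*Proof.* Let $r\in D$. If $1+\lambda r=0$, then $\ell(r)=-\lambda$, and so $1=|\lambda r|\le|\lambda|^2$, which is false. Hence $g(r)$ is defined, and

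$$\ell(g(r))=\frac{(1-\lambda)(1+\lambda r)+\lambda^2r}{1+\lambda r}=\frac{\ell(r)}{1+\lambda r}. \tag{4}$$

Since $|\lambda r|\le|\ell(r)|$, this shows that $g(r)\in D$.

We have $w_t=1$ and $r_t=1/t\in[0,1]\subset D$. If $w_u\neq0$ and $r_u\in D$, then (3) gives $w_{u+1}\ne0$ and, by convexity, $r_{u+1}\in D$. ∎

#### A.3.3 Estimating $\sigma$

**Proposition 2.** *There is a constant $K\ne0$, depending on $t$ and $\lambda$, such that*

$$\sigma_u=\frac{K}{(1-\lambda)^2}\,u^{\mu-1}\big(1+O(1/u)\big).$$

*Proof.* **Step 1: the ratio.** The function $\ell$ has no zero in $D$, because such a zero would satisfy $|r|\le0$, while $\ell(0)\ne0$. So $\varphi(r)=r/\ell(r)$ is Lipschitz on the compact disc $D$. By (4), we have $\varphi(g(r))=\lambda\varphi(r)$.

The points $r_{u+1}$ and $g(r_u)$ both lie in $D$, and by (3) they differ by $O(1/u)$. Hence

$$\varphi(r_{u+1})=\lambda\varphi(r_u)+O(1/u).$$

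Lemma 1 with $B=\beta=0$ gives $\varphi(r_u)=O(1/u)$. Since $\ell$ is bounded on $D$, we get $r_u=O(1/u)$. Now (3) becomes $r_{u+1}=\lambda r_u+u^{-1}+O(u^{-2})$, and Lemma 1 gives

$$r_u=\frac1{(1-\lambda)u}+O(u^{-2}). \tag{5}$$

**Step 2: the product.** By (3) and (5),

$$\frac{w_{u+1}}{w_u}=1+\frac\mu u+O(u^{-2})=\frac{(u+1)^\mu}{u^\mu}\big(1+O(u^{-2})\big).$$

The numbers $w_u/u^\mu$ are nonzero by Lemma 2, and their successive ratios are $1+O(u^{-2})$. The logarithms of these ratios form a convergent series with tails $O(1/u)$. Therefore $w_u=Ku^\mu(1+O(1/u))$ for some $K\ne0$.

**Step 3: the gradient.** Multiplying by (5), we obtain

$$\gamma_u=r_uw_u=\frac K{1-\lambda}\,u^{\mu-1}\big(1+O(1/u)\big).$$

By (1), $\sigma_{u+1}=\lambda\sigma_u+\gamma_{u+1}$. Lemma 1 with $B=K/(1-\lambda)$ and $\beta=\mu-1$ completes the proof. ∎

#### A.3.4 Putting the estimates together

*Proof of Theorem 1.* (a) For $\lambda\ge0$, every quantity in (1) is nonnegative. So $\sigma_T\ge\gamma_T\ge\eta_t/T=1/T$, and Proposition 1 applies.

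(b) Combine Proposition 2 with the inequality in Proposition 1.

(c) Proposition 2 and the equality in Proposition 1 give $\|G_T\|=\Theta(T^{m-1})$. This is $\Omega(1/T)$ exactly when $m\ge0$. The remaining claims follow from the identities

$$\operatorname{Re}\mu(\lambda)=\frac{\frac14-|\lambda-\frac12|^2}{|1-\lambda|^2}=-\frac12+\frac{1-|\lambda|^2}{2\,|1-\lambda|^2}.\qquad ∎$$

**Remark 1 (a direct check of the counterexample).** For $V=-\frac12I$, Theorem 1(c) gives $\|G_T\|=\Theta(T^{-4/3})$. The failure of $\Omega(1/T)$ can also be seen without either lemma. With $\lambda=-\frac12$, (2) gives

$$(u+1)\gamma_{u+1}=w_{u+1}-\tfrac u2\,\gamma_u=w_u-\tfrac{u+1}2\,\gamma_u .$$

By induction, $0\le u\gamma_u\le w_u$ for all $u\ge t$: the middle expression gives the upper bound, and the last gives the lower bound. Since $w_u\ge0$ for all $u$, the definition of $w_u$ shows that $\sum_u\gamma_u\le2$. Summing $|\sigma_{u+1}|\le\frac12|\sigma_u|+\gamma_{u+1}$, with $\sigma_t=1+\gamma_t$, yields $\sum_u|\sigma_u|\le6$. A summable sequence cannot be $\Omega(1/u)$.

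### A.4 Sparse relevance case with bounded dependency depth

*Proof of Theorem 2.* Since $\lambda>0$, every quantity in (1) is nonnegative. Hence $\sigma_u\ge\eta_u$ and $\sigma_u\ge\alpha_{i,u}\eta_i$ for $t\le i\le u$. Along a dependency chain of depth $k\le d$, one of these two inequalities applies at each link and gives

$$\sigma_{u_{j+1}}\ge\eta_{u_j+1}/\kappa\qquad(0\le j\le k).$$

Here $\eta_{u_0+1}=\eta_t=1$, and $\eta_{u_j+1}=\lambda\sigma_{u_j}$ for $j\ge1$. Therefore

$$\sigma_T\ge\frac{\lambda^k}{\kappa^{k+1}}\ge\frac{\min(1,\lambda)^d}{\kappa^{d+1}},$$

and Proposition 1 gives the result. ∎
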